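\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SM}{S^{\chi}_{M}}
\newcommand{\BM}{\mathbb{B}_M}
\newcommand{\I}{\mathbb{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\title{An Elementary Proof of Safe Incremental Input-to-State
Stabilization for a Class of Fully Actuated Systems with Learned Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

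\begin{document}
\maketitle

\begin{abstract}
Incremental input-to-state stability ($\delta$-ISS) means that a system
forgets its initial state and responds to nearby inputs with nearby
trajectories. Sangeerth, Ghosh, and Jagtap recently proved that a feedback
law built on a Gaussian process model makes a compact part of a safe set
forward invariant, and the closed loop $\delta$-ISS there, with high
probability. Their theorem assumes a known input matrix of full row rank, a
drift of bounded squared-exponential kernel norm, Gaussian noise independent
of the sampling locations, a bounded safe set obeying a radial condition,
and two inequalities on the gains. We give a short, self-contained proof
with the same hypotheses, constants, and confidence level. One orthogonal
projection and one Gaussian integral bound both the model error and its
derivative, so martingale concentration, operator square roots, and the
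derivative reproducing property are no longer needed. The change of
coordinates is inverted through a single scalar equation. The argument also
certifies twice the original decay rate.
\end{abstract}

\section{Introduction}

Incremental stability compares the trajectories of a system with each other.
It is usually established through contraction analysis~\cite{LS98,DJB22} or
incremental Lyapunov functions~\cite{Angeli02,ZT11}, and its version for
systems with inputs is incremental input-to-state stability ($\delta$-ISS).
Sangeerth, Ghosh, and Jagtap~\cite[Theorem~5.2]{SGJ26} obtained $\delta$-ISS
together with a state constraint for a class of fully actuated systems whose
drift is learned by Gaussian process (GP) regression. Their controller acts
in coordinates that send the boundary of the safe set to infinity. We know
of no proof of this theorem other than theirs.

The main difficulty is statistical: the model error and its Jacobian have to
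be bounded at all states on a single event. In~\cite{SGJ26}, the first bound
is quoted from Abbasi-Yadkori~\cite[Theorem~3.11]{AY12}, which rests on a
self-normalized martingale inequality in a reproducing kernel Hilbert space
(RKHS). The second combines the confidence ellipsoid behind that theorem
with the derivative reproducing property~\cite{Zhou08} and an operator
inversion identity. Later confidence bounds for values~\cite{WWR23,FR25} and
for gradients~\cite{RVF26} also rely on martingales. The fixed-design bound
in~\cite[Proposition~2]{FST21} uses a tail inequality for quadratic forms
instead, and has different constants.

In this paper, we use the fact that the theorem assumes Gaussian noise that
is independent of the sampling locations. We regard a component of the drift
and its noise as one vector, and project away the part that the data reveal.
The length of what remains controls the model error and its difference
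quotients. The exponential moment of half its square can be computed exactly
in one line, because the noise term cancels the Gaussian density.

Under the hypotheses of~\cite{SGJ26}, which are
Assumptions~\ref{ass:system}, \ref{ass:safe}, \ref{ass:rkhs},
and~\ref{ass:data} and the gain conditions \eqref{eqn:C1}--\eqref{eqn:C2}
below, we contribute the following.
\begin{enumerate}[1)]
\item We prove the theorem with its original constants and confidence level.
The only prerequisites are the definition of an RKHS, orthogonal projection,
Markov's inequality, and textbook facts from calculus and ordinary
differential equations. No cited result is used in any proof.
\item The resulting $\delta$-ISS estimate has the same input gain as
in~\cite{SGJ26} and twice the decay rate.
\end{enumerate}

The controller and the transformation are those of~\cite{SGJ26}, and so is
the invariance computation, an instance of nonlinear damping~\cite{KKK95}.
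The projection step is the hypercircle argument of Golomb and
Weinberger~\cite{GW59}; for versions with noise,
see~\cite[Proposition~3.8]{KHSS18} and, closest to ours,
\cite[Lemma~1]{LKSZ25}. Our tail bound is the fixed-design Gaussian case of
one that Flynn and Reeb~\cite[Section~4.1]{FR25} derive from martingale
mixtures. The integral by which we prove it says that a likelihood ratio has
mean one, an idea used for GPs in~\cite{NR21}. The final differential
inequality is standard in contraction theory~\cite[Theorem~37]{DJB22}. Our
contribution is the short and complete route through these ideas.

\textbf{Notations: }
We write $\|\cdot\|$ for Euclidean and Hilbert norms and for the operator
norms that they induce, and $\|\cdot\|_\infty$ for the essential supremum of
the norm of a signal. The symbols $\I$, $\mathbf 1_j$, and $A^\dagger$ stand
for an identity matrix, the $j$-th standard basis vector, and the
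Moore--Penrose pseudoinverse. The derivative of a map $\Phi$ is $D\Phi$, its
partial derivatives are $\partial_j\Phi$, and $\bar S$ is the closure of a
set $S$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ have
their usual meaning.

\section{Incremental Input-to-State Stability}

Fix $\bar\upsilon\ge0$, and call an input $\upsilon:[0,\infty)\to\R^n$
admissible if it is measurable and $\|\upsilon(t)\|\le\bar\upsilon$ for all
$t$. For a closed-loop system $\dot x=\mathcal F(x,\upsilon)$, let
$x_{a\upsilon}$ be the maximal locally absolutely continuous solution with
initial state $a$.

\begin{definition}[Forward invariance]
We call a set $A$ forward invariant if $x_{a\upsilon}$ is defined on
$[0,\infty)$ and takes values in $A$ whenever $a\in A$ and $\upsilon$ is
admissible.
\end{definition}

\begin{definition}[$\delta$-ISS on a set~\cite{Angeli02,ZT11,SGJ26}]
\label{def:iss}
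We call the system $\delta$-ISS on a forward invariant set $A$ with metric
$\mathbf d$ if some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$
satisfy
\[
\mathbf d\bigl(x_{a\upsilon}(t),x_{a'\upsilon'}(t)\bigr)
\le\beta\bigl(\mathbf d(a,a'),t\bigr)
+\gamma\bigl(\|\upsilon-\upsilon'\|_\infty\bigr)
\]
whenever $a,a'\in A$, $t\ge0$, and $\upsilon,\upsilon'$ are admissible.
\end{definition}

\section{Problem Formulation}

\subsection{System and Safe Set}

The plant and the safe set are
\begin{equation}\label{eqn:sys}
\dot x=f(x)+g(x)u,\qquad S:=\{x\in\R^n: h(x)>0\},
\end{equation}
with $u\in\R^m$, $m\ge n$, and $h\in C^2(\R^n)$.

\begin{assumption}\label{ass:system}
On an open neighbourhood of $\bar S$, the unknown drift $f$ and the known
matrix $g$ are $C^2$, and $g$ has rank $n$. In particular, $gg^\dagger=\I$.
\end{assumption}

\begin{assumption}\label{ass:safe}
The safe set is bounded and contains a point $x_c$ for which
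$\phi(x):=h(x)-\nabla h(x)^\top(x-x_c)$ is positive throughout $S$.
\end{assumption}

For $x,x'\in S$ and $M>0$, put
\[
\chi(x):=\frac{x-x_c}{h(x)},\qquad
\mathbf d(x,x'):=\|\chi(x)-\chi(x')\|,\qquad
\SM:=\{x\in S:\|\chi(x)\|\le M\}.
\]

\subsection{Problem Statement}

\begin{tcolorbox}[colback=blue!3!white,colframe=blue!40!black,boxrule=0.6pt]
\begin{problem}[\cite{SGJ26}]\label{prob:main}
Let Assumptions~\ref{ass:system} and~\ref{ass:safe} hold, and let $M>0$ and
$\epsilon\in(0,1)$. From noisy samples of $f$, construct a feedback in
$(x,\upsilon)$ for which, with probability at least $(1-\epsilon)^n$, the
set $\SM$ is forward invariant and the closed loop is $\delta$-ISS on $\SM$
in the metric $\mathbf d$.
\end{problem}
\end{tcolorbox}

\section{Gaussian Process Model}

Each component $f_i$ is assigned a known squared-exponential kernel
\[
k_i(x,x')=s_i^2\exp\Bigl(-\sum_{j=1}^n\frac{(x_j-x_j')^2}{2l_{ij}^2}\Bigr),
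\]
with fixed parameters $s_i,l_{ij}>0$. The learning hypotheses
of~\cite{SGJ26} are the following.

\begin{assumption}\label{ass:rkhs}
On some open convex set $\hat S\supset\bar S$, each $f_i$ is an element of
the RKHS $\mathcal H_i$ of $k_i$, and its norm $\|f_i\|_{k_i}$ is at most a
known number $B_i$.
\end{assumption}

\begin{assumption}\label{ass:data}
The data are $x^{(p)}\in\bar S$ and $y^{(p)}=f(x^{(p)})+\omega^{(p)}$ for
$p=1,\dots,N$. The noise vectors $\omega^{(p)}$ have law
$\mathcal N(0,\rho_f^2\I)$ with $\rho_f>0$, and are independent of each
other and of the locations $(x^{(1)},\dots,x^{(N)})$.
\end{assumption}

\subsection{Bound on the Model Error}

Let $y_i$, $\omega_i$, and $\bar k_i(x)$ be the vectors in $\R^N$ with
entries $y_i^{(p)}$, $\omega_i^{(p)}$, and $k_i(x,x^{(p)})$. Let
$K_i:=[k_i(x^{(p)},x^{(p')})]_{p,p'}$ and $\Sigma_i:=K_i+\rho_f^2\I$. GP
regression returns the mean and variance
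\begin{equation}\label{eqn:gp}
\mu_i(x):=\bar k_i(x)^\top\Sigma_i^{-1}y_i,\qquad
\rho_i^2(x):=k_i(x,x)-\bar k_i(x)^\top\Sigma_i^{-1}\bar k_i(x).
\end{equation}
The model error is $e:=f-\mu$. For $\epsilon\in(0,1)$, define
\begin{equation}\label{eqn:ebar}
\eta_i:=B_i+\sqrt{\ln\det(\I+\rho_f^{-2}K_i)+2\ln(1/\epsilon)},\qquad
\bar e:=\Bigl(\sum_{i}\eta_i^2\max_{\bar S}\rho_i^2\Bigr)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:gp}
Under Assumptions~\ref{ass:rkhs} and~\ref{ass:data}, the event
\[
\mathcal E:=\bigcap_{i=1}^n\bigl\{\|f_i\|_{k_i}^2+\rho_f^{-2}\|\omega_i\|^2
-y_i^\top\Sigma_i^{-1}y_i\le\eta_i^2\bigr\}
\]
has probability at least $(1-\epsilon)^n$. On this event,
$\|e(x)\|\le\bar e$ for all $x\in\bar S$.
\end{proposition}

\begin{proof}
Condition on the locations and fix $i$. In the Hilbert space
$\mathcal H_i\oplus\R^N$, consider
\[
\Theta:=(f_i,\ \omega_i/\rho_f),\qquad
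U_x:=(k_i(\cdot,x),\ 0),\qquad
b_p:=(k_i(\cdot,x^{(p)}),\ \rho_f\mathbf 1_p),
\]
and write $[U]:=(\langle U,b_p\rangle)_{p=1}^N$ for any vector $U$. By the
reproducing property, $[\Theta]=y_i$, $[U_x]=\bar k_i(x)$, and the $b_p$
have Gram matrix $\Sigma_i$. The orthogonal projection onto
$\{b_1,\dots,b_N\}^\perp$ is thus $QU=U-\sum_p(\Sigma_i^{-1}[U])_p\,b_p$,
and
\begin{equation}\label{eqn:proj}
\langle QU,QV\rangle=\langle U,V\rangle-[U]^\top\Sigma_i^{-1}[V].
\end{equation}
Taking $U,V\in\{U_x,\Theta\}$ gives
\begin{equation}\label{eqn:three}
e_i(x)=\langle QU_x,Q\Theta\rangle,\qquad
\rho_i(x)=\|QU_x\|,\qquad
\|Q\Theta\|^2=\|f_i\|_{k_i}^2+\frac{\|\omega_i\|^2}{\rho_f^2}
-y_i^\top\Sigma_i^{-1}y_i.
\end{equation}
On $\mathcal E$ we therefore have $\|Q\Theta\|\le\eta_i$, and so
$|e_i(x)|\le\eta_i\rho_i(x)$ by Cauchy--Schwarz. Summing squares over $i$
bounds $\|e(x)\|$ by $\bar e$.

The density of $\omega_i$ is
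$(2\pi\rho_f^2)^{-N/2}\exp(-\|\omega_i\|^2/(2\rho_f^2))$, and $y_i$ is a
translate of $\omega_i$. Hence
\begin{align}
\mathbb E\exp\bigl(\tfrac12\|Q\Theta\|^2\bigr)
&=\frac{\exp(\frac12\|f_i\|_{k_i}^2)}{(2\pi\rho_f^2)^{N/2}}
\int_{\R^N}\exp\bigl(-\tfrac12y^\top\Sigma_i^{-1}y\bigr)\,dy\notag\\
&=\exp\bigl(\tfrac12\|f_i\|_{k_i}^2\bigr)\det(\I+\rho_f^{-2}K_i)^{1/2}
\le\epsilon\exp\bigl(\tfrac12\eta_i^2\bigr),\label{eqn:moment}
\end{align}
because $\eta_i^2\ge B_i^2+\ln\det(\I+\rho_f^{-2}K_i)+2\ln(1/\epsilon)$. By
Markov's inequality, the $i$-th event in $\mathcal E$ has conditional
probability at least $1-\epsilon$. Given the locations, it depends only on
$\omega_i$, and $\omega_1,\dots,\omega_n$ are independent. Multiplying over
$i$ and averaging over the locations yields
$\mathbb P(\mathcal E)\ge(1-\epsilon)^n$.
\end{proof}

\subsection{Bound on the Derivative of the Model Error}

The posterior variance of $\partial_jf_i$ and the associated constant
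of~\cite{SGJ26} are
\begin{equation}\label{eqn:Le}
\rho_{\partial,ij}^2(x):=\frac{s_i^2}{l_{ij}^2}
-\partial_j\bar k_i(x)^\top\Sigma_i^{-1}\partial_j\bar k_i(x),\qquad
L_e:=\Bigl(\sum_{i,j}\eta_i^2
\max_{\operatorname{conv}(\bar S)}\rho_{\partial,ij}^2\Bigr)^{1/2}.
\end{equation}
Since $Q\Theta$ does not depend on $x$, a difference quotient
in~\eqref{eqn:three} gives the next bound.

\begin{proposition}\label{prop:deriv}
Under Assumptions~\ref{ass:system}, \ref{ass:rkhs}, and~\ref{ass:data}, on
the event $\mathcal E$ we have $\|De(x)\|\le L_e$ for all $x\in S$.
\end{proposition}

\begin{proof}
The computation is in Appendix~\ref{app:deriv}.
\end{proof}

\section{Main Result}

We first record that $z=\chi(x)$ is a global change of coordinates. Let
$J:=D\chi$.

\begin{lemma}\label{lem:chi}
Under Assumption~\ref{ass:safe}, the map $\chi:S\to\R^n$ has a $C^2$ inverse
$\psi:\R^n\to S$, the matrix $J$ is invertible on $S$, and
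$D\psi(z)=J(\psi(z))^{-1}$.
\end{lemma}

\begin{proof}
This reduces to a scalar equation, treated in Appendix~\ref{app:chi}.
\end{proof}

Consequently, $\mathbf d$ is a metric and $\SM=\psi(\BM)$ is compact, where
$\BM:=\{z\in\R^n:\|z\|\le M\}$. With $\mathsf N:=JJ^\top\chi$, define
\[
L_\psi:=\max_{\SM}\|J^{-1}\|,\quad
L_J:=\max_{\SM}\|J\|,\quad
H_J:=\max_{\BM}\|D(J\circ\psi)\|,\quad
L_N:=\max_{\BM}\|D(\mathsf N\circ\psi)\|.
\]
The following solution of Problem~\ref{prob:main}
is~\cite[Theorem~5.2]{SGJ26}, together with a sharper explicit estimate.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:system}, \ref{ass:safe}, \ref{ass:rkhs},
and~\ref{ass:data} hold, let $\epsilon\in(0,1)$, and let $\mu$, $\bar e$,
and $L_e$ be as in~\eqref{eqn:gp}, \eqref{eqn:ebar}, and~\eqref{eqn:Le}.
With probability at least $(1-\epsilon)^n$, the following is true for all
$M,\lambda,\lambda_d>0$ such that
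\begin{align}
&\frac{\bar\upsilon^2}{\lambda^2}+\frac{\bar e^2}{2\lambda_d\lambda}\le M^2,
\label{eqn:C1}\\
&\lambda>L_D:=L_JL_eL_\psi+H_J\bar e+\lambda_dL_N.\label{eqn:C2}
\end{align}
For system~\eqref{eqn:sys} under the feedback
\begin{equation}\label{eqn:ctrl}
u=g(x)^\dagger\Bigl[J(x)^{-1}\bigl(-\lambda\chi(x)+\upsilon\bigr)-\mu(x)
-\lambda_dJ(x)^\top\chi(x)\Bigr],
\end{equation}
the set $\SM$ is forward invariant, and the closed loop is $\delta$-ISS on
$\SM$ in the metric $\mathbf d$. More precisely, with $\kappa:=\lambda-L_D$,
\begin{equation}\label{eqn:estimate}
\mathbf d\bigl(x_{a\upsilon}(t),x_{a'\upsilon'}(t)\bigr)
\le\exp(-\kappa t)\,\mathbf d(a,a')
+\frac{1-\exp(-\kappa t)}{\kappa}\,\|\upsilon-\upsilon'\|_\infty
\end{equation}
for all $a,a'\in\SM$, all admissible $\upsilon,\upsilon'$, and all $t\ge0$.
\end{theorem}

\begin{proof}
We work on $\mathcal E$, so that $\|e\|\le\bar e$ and $\|De\|\le L_e$ on
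$S$. Since $gg^\dagger=\I$ and $\dot z=J\dot x$, Lemma~\ref{lem:chi} makes
the closed loop on $S$ equivalent to
\[
\dot z=-\lambda z+\upsilon+\Xi(z),\qquad
\Xi:=(Je-\lambda_d\mathsf N)\circ\psi\in C^1(\R^n,\R^n).
\]
This equation has unique maximal solutions, and bounded ones exist for all
$t\ge0$. Below, $J$, $e$, and $De$ are evaluated at $\psi(z)$.

For invariance, put $q:=J^\top z$. Completing two squares and
using~\eqref{eqn:C1}, we get, for almost every $t$,
\[
\frac{d}{dt}\|z\|^2+\lambda\|z\|^2
=\bigl(2z^\top\upsilon-\lambda\|z\|^2\bigr)
+2\bigl(q^\top e-\lambda_d\|q\|^2\bigr)
\le\frac{\bar\upsilon^2}{\lambda}+\frac{\bar e^2}{2\lambda_d}
\le\lambda M^2.
\]
Thus $\exp(\lambda t)(\|z\|^2-M^2)$ is nonincreasing. A solution that starts
in $\BM$ therefore stays there and exists for all $t\ge0$.

For the incremental estimate, let $z\in\BM$ and $\|\nu\|=1$. By the product
rule,
\[
D\Xi(z)\nu=J\,(De)\,J^{-1}\nu+\bigl(D(J\circ\psi)(z)\nu\bigr)e
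-\lambda_dD(\mathsf N\circ\psi)(z)\nu,
\]
and the three terms are bounded by the three summands of $L_D$. So $\Xi$ is
$L_D$-Lipschitz on the convex set $\BM$. For two solutions $z,z'$ in $\BM$
with inputs $\upsilon,\upsilon'$, the locally absolutely continuous function
$r:=\|z-z'\|$ then satisfies
\[
\dot r\le-\kappa r+\|\upsilon-\upsilon'\|_\infty
\quad\text{almost everywhere}.
\]
Indeed, $\dot r=(z-z')^\top(\dot z-\dot z')/r$ almost everywhere on
$\{r>0\}$, and $\dot r=0$ at any zero $t>0$ where $r$ is differentiable.
Multiplying by $\exp(\kappa t)$ and integrating gives~\eqref{eqn:estimate}.
As $\kappa>0$ by~\eqref{eqn:C2}, Definition~\ref{def:iss} is met with
$\beta(r,t)=r\exp(-\kappa t)$ and $\gamma(r)=r/\kappa$.
\end{proof}

The proof in~\cite{SGJ26} yields the same $\gamma$ with
$\beta(r,t)=r\exp(-\kappa t/2)$; half of the rate is spent there on Young's
inequality. Note also that the size of $\eta_i$ matters only in the last
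step of~\eqref{eqn:moment}. Theorem~\ref{thm:main} therefore remains true if
$\eta_i$ is replaced throughout by
$\bigl(B_i^2+\ln\det(\I+\rho_f^{-2}K_i)+2\ln(1/\epsilon)\bigr)^{1/2}
\le\eta_i$, which is the confidence radius found in~\cite{FR25}.

\section{Case Studies}

Since the controller and its constants are unchanged,
\eqref{eqn:estimate} carries over to the two examples
in~\cite[Section~6]{SGJ26}. We take the hypotheses and the values of
$\kappa$ as reported there, and have run no new simulations. The certified
decay rate rises from $0.275$ to $0.55$ for the Van der Pol oscillator, and
from $0.55$ to $1.10$ for the Lotka--Volterra system.
Table~\ref{tab:comparison} lists what each proof needs in order to reach its
certificate.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.15\textwidth}
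>{\raggedright\arraybackslash}p{0.42\textwidth}
>{\raggedright\arraybackslash}p{0.33\textwidth}}
\toprule
Step & Proof in~\cite{SGJ26} & This paper\\
\midrule
Model error
& Self-normalized martingale bound in an RKHS, quoted from~\cite{AY12}
& One projection, one Gaussian integral, Markov's inequality\\
\addlinespace
Its derivative
& Confidence ellipsoid from~\cite{AY12}, derivative reproducing property
from~\cite{Zhou08}, operator square roots, matrix inversion lemma
& A difference quotient of~\eqref{eqn:three}\\
\addlinespace
Coordinates
& Sherman--Morrison formula, star-shapedness, bijectivity on rays, inverse
function theorem
& A simple zero of a scalar function, implicit function theorem\\
\addlinespace
Invariance & Completion of squares & The same computation\\
\addlinespace
$\delta$-ISS
& Four mean value estimates on two convex sets, a $\delta$-ISS Lyapunov
function
& One Jacobian bound on a ball, one scalar inequality\\
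\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We gave an elementary proof of the safety and $\delta$-ISS theorem
of~\cite{SGJ26} under its original hypotheses, with twice the certified
decay rate. Its probabilistic content is the single
integral~\eqref{eqn:moment}. That integral relies on Gaussian noise
independent of the locations, as the theorem assumes. Adaptive sampling and
sub-Gaussian noise, for which the martingale bounds were developed, lie
outside the theorem and are not treated here.

\appendix

\section{Proof of Proposition~\ref{prop:deriv}}\label{app:deriv}

\begin{proof}
Fix $i$, $j$, and $x\in S$, and keep the notation from the proof of
Proposition~\ref{prop:gp}. For small $t\ne0$, let
$V_t:=(U_{x+t\mathbf 1_j}-U_x)/t$. On $\mathcal E$, \eqref{eqn:three} gives
\[
\Bigl|\frac{e_i(x+t\mathbf 1_j)-e_i(x)}{t}\Bigr|
=|\langle QV_t,Q\Theta\rangle|\le\eta_i\|QV_t\|.
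\]
As $t\to0$, we have $[V_t]\to\partial_j\bar k_i(x)$ and
\[
\|V_t\|^2=\frac{2s_i^2}{t^2}
\Bigl(1-\exp\Bigl(-\frac{t^2}{2l_{ij}^2}\Bigr)\Bigr)
\to\frac{s_i^2}{l_{ij}^2},
\]
so $\|QV_t\|\to\rho_{\partial,ij}(x)$ by~\eqref{eqn:proj}. The function
$e_i$ is differentiable, because $f_i$ is $C^2$ and $\mu_i$ is smooth. Hence
$|\partial_je_i(x)|\le\eta_i\rho_{\partial,ij}(x)$, and
$\|De(x)\|^2\le\sum_{i,j}|\partial_je_i(x)|^2\le L_e^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

\begin{proof}
Fix $z\in\R^n$. The solutions $x\in S$ of $\chi(x)=z$ are exactly the points
$x=x_c+\tau z$ for which $\tau$ is a positive zero of
\[
G_z(\tau):=h(x_c+\tau z)-\tau.
\]
Such a zero exists, since $G_z(0)=h(x_c)>0$ and $G_z(\tau)<0$ for
$\tau>\max_{\bar S}h$. At every positive zero,
\[
G_z'(\tau)=\nabla h(x)^\top z-1=-\phi(x)/h(x)<0.
\]
The positive zeros are thus isolated, and two consecutive ones cannot both
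be crossings from positive to negative values. So there is exactly one,
$\tau(z)$, and it is $C^2$ in $z$ by the implicit function theorem. Hence
$\psi(z):=x_c+\tau(z)z$ is a $C^2$ inverse of $\chi$. The chain rule gives
$J(\psi(z))D\psi(z)=\I$, which proves the remaining claims.
\end{proof}

\end{document}
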